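# The Price of Unpredictable Departures in Dynamic Service Placement with Predicted Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Service placement in mobile micro-clouds can use predictions of future costs, but arrivals and departures of service instances are hard to predict. When both costs and these events are known exactly, the regret of window-based control (its average cost above the offline optimum) vanishes as the window grows. In this paper, we determine how much regret remains when the events are not known. We consider convex load costs, arbitrary instance-specific costs, a metric migration cost, at most $M$ running instances, and at most $B$ arrivals and departures per slot. For unit-size instances and sufficiently large $M$, the minimax regret is $\Theta(\sqrt{BM\Delta H})$ on every network, where $\Delta$ is the diameter and $H$ is the length of the longest simple path through the clouds. For arbitrary sizes of at most one, with the network and $B$ fixed, it is $\Theta(M^{2/3})$ for quadratic load costs of bounded curvature and $\Theta(M)$ for load costs of degree three or more. The last order is attained without any look-ahead. The lower bounds hold for randomized algorithms that know all future costs and arrivals. The upper bounds are attained by deterministic algorithms with explicit window sizes.

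**Index Terms**—Edge computing, look-ahead, lower bounds, online algorithms, regret, service migration

## 1 Introduction

A mobile micro-cloud (MMC) hosts service instances close to their users. As users move, a controller must trade the cost of running each instance where it is against the cost of migrating it. Instances on the same cloud share resources, so these decisions are coupled.

Wang, Urgaonkar, He, Chan, Zafer, and Leung [1] studied this problem under a distinctive assumption: costs are predictable, while arrivals and departures are not. Their controller plans over windows of $T$ slots. Its average cost exceeds $\Gamma$ times the optimum by at most

$$\frac{(\Gamma+1)F(T)+\sigma}{T}, \tag{1}$$

where $\Gamma$ is the competitive ratio within a window, $F(T)$ is the accumulated prediction error, and $\sigma$ bounds the migration cost of one slot [1, Proposition 5].

If arrivals and departures are announced, then $\Gamma=1$, and exact predictions make (1) vanish as $T$ grows. If they are not announced, [1] gives a ratio approaching $\rho^\rho$ for polynomial costs of degree $\rho$, assuming boundedly many unpredictable departures per slot.

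This leaves open whether a better algorithm could have both $\Gamma=1$ and a vanishing additive term when only a few instances come and go in each slot. We show that it cannot. For metric migration costs, we find the order of the best additive term that is compatible with $\Gamma=1$.

### 1.1 Related Work

Online optimization with switching costs has been studied with exact look-ahead [2] and with noisy predictions [3], [4]. The closest work of this kind is [5], which proves a bound similar to (1) for combinatorial decisions. Its lower bound does not capture errors that grow with the look-ahead distance. Our bounds do not follow from treating a departure as a prediction error, because one departure can change a convex load cost by an arbitrarily large amount.

Load balancing with unknown or predicted durations is studied in [6], [7], where jobs cannot migrate and the measure is a competitive ratio for the peak load. Assignment with reassignments is studied in [8], [9], where each client has a fixed set of eligible servers. A square-root lower bound appears in [9], but it counts the moves needed to keep the maximum load exactly optimal and holds even when the input is known. Our benchmark pays for its own migrations, so our lower bounds measure only the lack of information.

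We use three standard ideas: the exchange property of assignment problems [10], the Shapley–Folkman argument that few blocks of a weakly coupled program are fractional [11], and Yao's principle [12]. The charge for window boundaries is as in [1]. We are not aware of earlier tight regret bounds for this problem in terms of the arrival and departure rate.

### 1.2 Main Contributions

We assume that migration costs are metric, add up over instances, and do not depend on loads or sizes. We bound arrivals as well as departures. These assumptions are stronger than those in [1]. Under them, our contributions are as follows.

1. For unit-size instances and arbitrary convex load costs, we give an algorithm with regret at most $4\sqrt{BM\Delta H}$ per slot.
2. We prove a matching lower bound, up to an absolute constant, on *every* network of $K$ clouds when $M\ge 2^{11}BK^2\Delta/H$. Only the early departures are hidden from the algorithm.
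3. For arbitrary sizes and load costs with curvature at most $\gamma$, we show that the minimax regret is $\Theta((\gamma\Delta^2B^2M^2)^{1/3})$ for sufficiently large $M$.
4. For arbitrary sizes and load costs of degree at least three, we show that one unpredictable departure per slot forces regret $\Theta(M)$ on any fixed network. Perfect cost prediction then gains only a constant factor in the worst case.

Section 2 formulates the problem. Sections 3 and 4 present the algorithms, and Section 5 states the lower bounds. Section 6 discusses the window size, and Section 7 concludes. The lower bounds are proved in the appendices.

## 2 Problem Formulation

### 2.1 Definitions

**Network.** There are $K\ge2$ clouds. Moving one instance from cloud $k$ to cloud $l$ costs $d(k,l)$, where $d$ is a metric. Let $\Delta=\max_{k,l}d(k,l)$. Let $H$ be the maximum of $\sum_j d(k_j,k_{j+1})$ over sequences of distinct clouds, so that $\Delta\le H\le(K-1)\Delta$.

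For example, $H=\Theta(K\Delta)$ for a uniform metric and for a hexagonal patch of cells with hop distance. If the MMCs are at mutual distance $r$ and a backend cloud is at distance $\Delta\ge r$ from each of them, then $H=\Theta(\Delta+Kr)$.

**Service instances.** Each instance runs during an interval of slots. Let $P_t$ be the set of instances running in slot $t$.

**Assumption 1.** For given integers $M,B\ge1$, we have $|P_t|\le M$ for all $t$ and $|P_t\,\triangle\,P_{t-1}|\le B$ for all $t\ge2$.

**Costs.** A *configuration* $x$ of a set $P$ assigns a cloud $x_i$ to each $i\in P$. On cloud $k$ in slot $t$, instance $i$ has a size $a_{i,t}(k)\in[0,1]$ and an *instance cost* $c_{i,t}(k)\ge0$, such as the cost of reaching its user. The local cost is

$$U_t(x)=\sum_{k=1}^K u_{k,t}(y_k)+\sum_{i\in P}c_{i,t}(x_i),\qquad y_k=\sum_{i:\,x_i=k}a_{i,t}(k).$$

Each *load cost* $u_{k,t}$ is non-negative, convex, and non-decreasing. For unit sizes, it may equal $+\infty$ above a capacity, provided that some cloud has a finite load cost in every slot.

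A *placement* chooses a configuration of $P_t$ in each slot. It pays the local costs and the migration costs of all instances that run in two consecutive slots.

### 2.2 Known and Unknown Information

The functions $a$, $c$, and $u$ are predicted exactly. They are defined for all slots, whether or not an instance is running. In slot $t$, an online algorithm observes $P_t$ and then chooses its configuration. It does not know the later sets. Our algorithms use only the predictions for the current window, whereas our lower bounds allow unlimited look-ahead.

### 2.3 Our Goal

Let $\mathrm{ALG}_N$ and $\mathrm{OPT}_N$ be the online and optimal offline costs over a known horizon of $N$ slots. The *minimax regret* of a class of inputs is

$$R=\limsup_{N\to\infty}\ \frac1N\ \inf_{\text{algorithms}}\ \sup_{\text{inputs}}\ \big(\mathbb E[\mathrm{ALG}_N]-\mathrm{OPT}_N\big).$$

Algorithms may be randomized, and inputs are fixed in advance. For a given network, $M$, and $B$, we consider three classes:

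- $R_{\rm unit}$: all sizes equal one, and the load costs are arbitrary.
- $R_\gamma$: sizes are arbitrary, and each load cost has a $\gamma$-Lipschitz derivative, where $\gamma>0$.
- $R^{(\rho)}$: sizes are arbitrary, and each load cost is either linear (with any slope) or equal to $y+y^\rho$, where $\rho\ge3$.

Minimizing the local cost separately in each slot gives $R\le\Delta M$ for every class.

## 3 Online Placement of Unit-Size Instances

### 3.1 Procedure

For a configuration $x$ of $P$, let $\bar U_t(x)$ be $U_t(x)$ minus the least local cost of any configuration of $P$. The following lemma adapts a configuration to a different set of instances without increasing $\bar U_t$, however steep the load costs are.

**Lemma 1 (Repair).** Suppose all sizes equal one. For every finite-cost configuration $x$ of $P$ and every set $P'$, there is a configuration $x'$ of $P'$ with

$$\bar U_t(x')\le\bar U_t(x),\qquad \sum_{i\in P\cap P'}d(x_i,x'_i)\le H\,|P\,\triangle\,P'|.$$

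*Proof.* By iteration and the triangle inequality, it suffices to treat $|P\triangle P'|=1$.

Let $v$ be a configuration of a set $S$, and let $w$ be a configuration of $S\cup\{j\}$. Draw an arc $v_i\to w_i$ for each $i\in S$. No arc leaves the set of clouds reachable from $w_j$, so this set holds more instances under $w$ than under $v$. Hence a simple path, possibly empty, leads from $w_j$ to a cloud $k$ with higher load under $w$ than under $v$.

Form $v'$ from $v$ by adding $j$ at $w_j$ and moving the instances on this path to their positions in $w$. Form $w'$ from $w$ by deleting $j$ and moving the same instances to their positions in $v$. Each operation moves instances of $S$ by a total distance of at most $H$.

Only the load of $k$ changes. It increases by one from $v$ to $v'$ and decreases by one from $w$ to $w'$. The sum of the instance costs is unchanged, so convexity gives

$$U_t(v')+U_t(w')\le U_t(v)+U_t(w). \tag{2}$$

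For an arrival, take $v=x$, let $w$ be optimal, and set $x'=v'$. Then (2) gives $\bar U_t(x')\le U_t(x)-U_t(w')\le\bar U_t(x)$. For a departure, take $w=x$, let $v$ be optimal, and set $x'=w'$. Then $\bar U_t(x')\le U_t(x)-U_t(v')\le\bar U_t(x)$. ∎

Divide time into windows of $T$ slots, truncating the last one. The *window cost* of a placement consists of the local costs in the window and the migration costs between its slots.

**Algorithm 1 (Plan and repair).** In each window, with first slot $t_0$:

1. Set $Q=P_{t_0}$.
2. Compute a plan $\hat x(t)$ of minimum window cost, assuming that exactly the instances in $Q$ run throughout the window.
3. In each slot $t$, apply Lemma 1 to $\hat x(t)$ and $P_t$, and use the resulting configuration.

Step 2 can be carried out by the dynamic program in [1, Algorithm 2].

### 3.2 Performance Analysis

**Proposition 1 (Upper Bound for Unit Sizes).** Suppose all sizes equal one, and each plan is within $\eta$ of the minimum window cost. Then the long-run regret per slot of Algorithm 1 is at most

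$$\frac{\Delta M+\eta}{T}+3HB(T-1). \tag{3}$$

In particular, $R_{\rm unit}\le4\sqrt{BM\Delta H}$.

*Proof.* Fix a window, and let $m_t=|P_t\triangle Q|\le B(t-t_0)$. Let $E$ denote the window cost with $\bar U_t$ in place of $U_t$. Let $x$ be the online placement and $x^*$ the optimal offline placement.

In slot $t$, the repair displaces the instances of $P_t\cap Q$ by a total distance of at most $Hm_t$. This displacement affects at most two transitions. In addition, each instance of $P_t\setminus Q$ pays at most $\Delta$ to migrate into slot $t$. Since $\Delta\le H$,

$$E(x)\le E(\hat x)+3H\sum_t m_t.$$

Conversely, apply Lemma 1 to turn each $x^*(t)$ into a configuration $\tilde x(t)$ of $Q$. For $t>t_0$, an instance of $Q\cap P_t$ also runs in slot $t-1$, and at most $m_t$ instances lie in $Q\setminus P_t$. The same argument therefore gives

$$E(\tilde x)\le E(x^*)+3H\sum_t m_t.$$

The terms subtracted in $\bar U_t$ depend only on the slot and the set of instances. Hence $E(\hat x)\le E(\tilde x)+\eta$, and $E(x)-E(x^*)$ is the difference of the true window costs. This difference is at most

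$$\eta+6H\sum_tm_t\le\eta+3HBT(T-1).$$

Migration into the window costs at most $\Delta M$, which proves (3). For the last claim, take $\eta=0$ and $T=\lceil\sqrt{\Delta M/(3HB)}\,\rceil$. ∎

### 3.3 Complexity Reduction

Exact planning by dynamic programming takes time exponential in $M$. We therefore consider the *relaxed plan*, in which each instance of $Q$ chooses a distribution over trajectories. Such a distribution is represented by a unit flow through $T$ layers of $K$ clouds. Instance and migration costs are replaced by their means, and each load cost is applied to the mean load.

**Lemma 2 (Few Fractional Instances).** For arbitrary sizes, there is an optimal relaxed plan in which all but at most $KT$ instances use a single trajectory.

*Proof.* Fix the $KT$ mean loads at their optimal values. What remains is a linear program over a product of flow polytopes, with $KT$ additional equations. An optimal vertex lies in a face of the product of dimension at most $KT$. This face is a product of faces, at most $KT$ of which are not vertices. The vertices of each flow polytope are trajectories. ∎

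For unit sizes, interpolate the load costs linearly between integers, so that the relaxation is a linear program. In each slot, keep the integral instances in place and assign the others at minimum local cost. By integrality of minimum-cost flows, this does not increase the local cost. The migration cost increases by at most $\eta=\Delta KT(T-1)$.

*Complexity:* Lemma 1 also needs only minimum-cost flows and graph search. Thus Algorithm 1 has a version that runs in polynomial time and has regret at most

$$\frac{\Delta M}{T}+(3HB+\Delta K)(T-1). \tag{4}$$

## 4 Online Placement with Arbitrary Sizes

### 4.1 Procedure

The exchange in Lemma 1 requires equal sizes. For smooth load costs, we coordinate the instances through prices instead. Given prices $p_{k,t}$, the *priced cost* of a trajectory $\lambda$ of instance $i$ is its migration cost plus

$$\sum_t\big[c_{i,t}(\lambda_t)+p_{\lambda_t,t}\,a_{i,t}(\lambda_t)\big].$$

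**Algorithm 2 (Plan and post prices).** In each window, with first slot $t_0$:

1. Compute a relaxed plan for $Q=P_{t_0}$ as in Lemma 2. Let $\hat y(t)$ be its load vectors, and set $p_{k,t}=u'_{k,t}(\hat y_k(t))$.
2. Give each instance of $Q$ one trajectory from its distribution, so that the resulting loads satisfy $\sum_t\|\bar y(t)-\hat y(t)\|_2^2\le KT^2$.
3. Give each later arrival a trajectory of minimum priced cost from its arrival to the end of the window.
4. Let each instance follow its trajectory until it departs or the window ends.

Step 2 is possible because independent sampling meets its bound in expectation. In each slot, at most $KT$ instances are random, and each contributes a vector of norm at most one.

### 4.2 Performance Analysis

**Proposition 2 (Upper Bound for Smooth Costs).** If every load cost has a $\gamma$-Lipschitz derivative, the long-run regret per slot of Algorithm 2 is at most

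$$\frac{\Delta M}{T}+\frac{\gamma B^2T^2}{3}+\gamma KT+\Delta B. \tag{5}$$

Hence $R_\gamma\le(4/3+o(1))(\gamma\Delta^2B^2M^2)^{1/3}$ as $M\to\infty$ with the other parameters fixed.

*Proof.* Define

$$b_{k,t}(y)=u_{k,t}(y)-u_{k,t}(\hat y_k(t))-p_{k,t}\,(y-\hat y_k(t)).$$

We have $0\le b_{k,t}(y)\le\gamma(y-\hat y_k(t))^2/2$. The window cost of any placement equals the sum of its priced costs, plus $\sum_{k,t}b_{k,t}(y_k(t))$, plus a constant that is the same for all placements.

By first-order optimality, every trajectory used in the relaxed plan has minimum priced cost. Thus every instance that runs until the end of the window pays its least possible priced cost.

An instance that departs earlier pays at most $\Delta$ more than its least possible priced cost. Otherwise, a cheapest trajectory up to its departure, joined to the rest of its assigned trajectory, would beat the assigned trajectory. There are at most $BT$ such instances.

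The online loads satisfy $\|y(t)-\bar y(t)\|_2\le B(t-t_0)$. Therefore

$$\sum_{k,t}b_{k,t}(y_k(t))\le\gamma\sum_t\big(\|y(t)-\bar y(t)\|_2^2+\|\bar y(t)-\hat y(t)\|_2^2\big)\le\frac{\gamma B^2T^3}{3}+\gamma KT^2.$$

The corresponding offline sum is non-negative. Adding $\Delta M$ for migration into the window and dividing by $T$ gives (5). Finally, take $T=\lceil(\Delta M/(\gamma B^2))^{1/3}\rceil$. ∎

## 5 Lower Bounds

### 5.1 Results

The following bounds hold even if all arrival times and maximum lifetimes are announced at the start. Only early departures, at most $B$ per slot, are hidden.

**Proposition 3 (Lower Bounds Using Two Clouds).** On every network:

- (a) If $M\ge4B$, then $R_{\rm unit}\ge\Delta\sqrt{BM}/112$.
- (b) $R_\gamma\ge(1/112-o(1))(\gamma\Delta^2B^2M^2)^{1/3}$.
- (c) For $\rho\ge3$, $R^{(\rho)}\ge(1-o(1))\,\Delta M/(224\lceil\sqrt\Delta\,\rceil)$.

Here $o(1)$ refers to $M\to\infty$ with the other parameters fixed. The inputs use two clouds with time-invariant load costs. One cost is linear, and in (a) and (b) the other is quadratic.

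*Proof.* See Appendices A and B. ∎

**Proposition 4 (Lower Bound for Every Network).** If $M\ge2^{11}BK^2\Delta/H$, then

$$R_{\rm unit}\ge2^{-14}\sqrt{BM\Delta H}.$$

*Proof.* See Appendices A and C. This construction uses time-varying load costs. ∎

### 5.2 Intuitive Explanation

A departure frees capacity in every later slot, and a different instance can claim that capacity in each slot. In our inputs, a constant fraction of the instances first choose between two equally expensive trajectories. Then $BL$ other instances either depart over $L$ slots or all stay. In each of the next $\Theta(L)$ slots, their presence determines the correct choice for $\Theta(BL)$ further instances.

The same uncertainty therefore decides $\Theta(BL^2)$ choices. Setting $BL^2\approx M$ gives a loss of order $\Delta M$ every $\sqrt{M/B}$ slots. With small instances, one unit of capacity decides many choices at once, which raises the exponent.

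With many clouds, one unit of capacity shifts instances along a path of length about $H$. The individual hops may be cheap. Appendix C accumulates their effects over several slots, until each decides a choice worth about $\Delta$. This produces the geometric mean $\sqrt{\Delta H}$.

## 6 Optimal Look-Ahead Window Size

For sufficiently large $M$, Propositions 1–4 give the following orders. The constants in the first two rows are absolute, and those in the last row depend on $\Delta$.

| Sizes | Load costs | Minimax regret per slot | Window size attaining this order |
|---|---|---|---|
| Unit | Convex | $\Theta(\sqrt{BM\Delta H})$ | $\Theta(\sqrt{\Delta M/(BH)})$ |
| Arbitrary | Curvature at most $\gamma$ | $\Theta((\gamma\Delta^2B^2M^2)^{1/3})$ | $\Theta((\Delta M/(\gamma B^2))^{1/3})$ |
| Arbitrary | Linear or $y+y^\rho$, $\rho\ge3$ | $\Theta(M)$ | $1$ |

Even with exact predictions, looking farther ahead improves the worst-case regret by at most a constant factor. On well-spread networks, the first row extends to all values of $B$.

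**Corollary 1.** Suppose $H\ge\kappa K\Delta$ for a constant $\kappa>0$, and $M\ge2^{11}K/\kappa$. Then, for every $B\ge1$,

$$R_{\rm unit}=\Theta\big(\Delta\min\{M,\sqrt{BKM}\}\big),$$

with constants depending only on $\kappa$. A polynomial-time algorithm attains this order.

*Proof.* For the upper bound, use (4) with $T=1$ or $T=\lceil\sqrt{M/(4KB)}\,\rceil$. For the lower bound, note that $R_{\rm unit}$ is non-decreasing in $B$, and apply Proposition 4 with $\min\{B,\lfloor\kappa M/(2^{11}K)\rfloor\}$ in place of $B$. ∎

*Remark:* Suppose that unit-size predictions have the form of Section 2 but err by at most $\epsilon(\tau)$ for every configuration $\tau$ slots ahead. Let $F(T)=\sum_{\tau<T}\epsilon(\tau)$. If Algorithm 1 uses the predictions made at the start of each window, the online and offline window costs each change by at most $F(T)$. This adds $2F(T)/T$ to (3). For $\eta=0$, the result is exactly (1) with $\Gamma=1$, $\sigma=\Delta M$, and $\epsilon(\tau)$ replaced by $\epsilon(\tau)+3HB\tau$. The window-size search of [1] therefore applies after this substitution. We make no claim about the tightness of the term $F(T)$.

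## 7 Conclusions

We have determined the order of the regret caused by a bounded rate of unpredictable arrivals and departures, for large $M$ and metric migration costs. On a fixed network with fixed $B$, it grows as $M^{1/2}$ for unit sizes. For arbitrary sizes, it grows as $M^{2/3}$ under bounded curvature and as $M$ under costs of degree at least three. Window-based control attains each order.

The lower bounds carry over to any cost model that contains ours, including the general formulation in [1, Section 2]. The upper bounds do not cover load-dependent or nonlinear migration costs.

## References

[1] S. Wang, R. Urgaonkar, T. He, K. Chan, M. Zafer, and K. K. Leung, "Dynamic service placement for mobile micro-clouds with predicted future costs," *IEEE Trans. Parallel Distrib. Syst.*, 2017. arXiv:1503.02735.

[2] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. IGCC*, 2012.

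[3] N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman, "Using predictions in online optimization: Looking forward with an eye on the past," in *Proc. ACM SIGMETRICS*, 2016.

[4] Y. Li and N. Li, "Leveraging predictions in smoothed online convex optimization via gradient-based algorithms," in *Proc. NeurIPS*, 2020.

[5] K. Wang, Z. Song, G. Theocharous, and S. Mahadevan, "Smoothed online combinatorial optimization using imperfect predictions," in *Proc. AAAI*, 2023. arXiv:2204.10979.

[6] A. Armon, Y. Azar, L. Epstein, and O. Regev, "Temporary tasks assignment resolved," *Algorithmica*, 2003.

[7] Y. Azar, N. Buchbinder, and T. Epshtein, "Load balancing with duration predictions," arXiv:2512.12202, 2025.

[8] A. Gupta, A. Kumar, and C. Stein, "Maintaining assignments online: Matching, scheduling, and flows," in *Proc. SODA*, 2014.

[9] A. Bernstein, J. Holm, and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2 n)$ replacements," in *Proc. SODA*, 2018. arXiv:1707.06063.

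[10] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[11] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.

[12] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. FOCS*, 1977.

## Appendix A: Lemmas for the Lower Bounds

### A.1 Blocks

Fix integers $L\ge1$ and $1\le n\le BL$. The input is a sequence of *blocks*. Each block has an independent fair bit $\theta$ and $n$ new unit-size instances, called *probes*. It consists of five stages:

1. *Arrival stage* ($L$ slots). The probes arrive, at most $B$ per slot.
2. *Commit slot* (one slot). All probes are running.
3. *Waiting stage* ($L$ slots). If $\theta=0$, all probes depart, at most $B$ per slot.
4. *Test stage* (at most $3L$ slots). Exactly $\theta n$ probes are running.
5. *Exit stage* ($L$ slots). Any remaining probes reach their announced maximum lifetimes, at most $B$ per slot.

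All other instances run forever. A block has at most $7L$ slots, and no cost function depends on $\theta$. Instance costs are zero unless specified otherwise.

We impose two kinds of *restrictions*, using a large constant $\Lambda$.

- To forbid a cloud to an instance in a slot, we set its instance cost there to $\Lambda$.
- In Appendix C, where all sizes equal one, we also prescribe integer loads. A cloud with prescribed load $Y$ has load cost $\Lambda(y+|y-Y|)$, and every other cloud has load cost $\Lambda y$. These functions are convex and non-decreasing. Their sum is $\Lambda|P_t|$ if all prescriptions are met, and is larger by at least $\Lambda$ otherwise.

A placement in a block is *valid* if it obeys all restrictions. The restrictions will hold each permanent instance on one and the same cloud in the first and last slot of every block.

For each $\theta$, we will specify a valid *reference placement*. The *excess* of a placement is its cost within the block minus that of the reference. A *pair* consists of one placement for each value of $\theta$, where the two agree in the commit slot.

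**Lemma 3.** Suppose that the two excesses of every pair of valid placements sum to at least $2G$, where $G\ge0$ does not depend on $\Lambda$. Then, for sufficiently large $\Lambda$, the minimax regret on these inputs is at least $G/(7L)$.

*Proof.* Discard the terms $\Lambda|P_t|$, if present, since they are common to all placements. The remaining costs are non-negative, and both references cost at most some $C_0$ that is independent of $\Lambda$. Every excess is thus at least $-C_0$, and an invalid placement has excess at least $\Lambda-C_0$. If $\Lambda\ge2G+2C_0$, the hypothesis extends to all pairs.

Fix the algorithm's random choices and the bits of earlier blocks. Its placements for $\theta=0$ and $\theta=1$ form a pair, because the inputs agree through the commit slot. Its expected excess is therefore at least $G$ in each complete block.

The references can be concatenated without migration, and an incomplete last block affects the comparison by at most a constant independent of $N$. Averaging over the bits gives a fixed input with the claimed regret. ∎

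### A.2 Registers

A *register* with parameters $(h,h',\ell,q)$ uses a home cloud $h$ and a second cloud $h'$. It consists of groups $j=1,\dots,2\ell$, each containing $nq$ instances of size $1/q$.

Group $j$ has a *closing slot* in the test stage, and the closing slots strictly increase with $j$. The group is *open* from the commit slot through its closing slot. *Period* $j$ consists of the test slots in which $j$ is the smallest open group.

An instance of the register is restricted to $\{h,h'\}$ while its group is open, and to $h$ otherwise. It pays instance cost $d(h,h')$ for being at $h$ in the commit slot, and again for being at $h$ in its closing slot.

A *flip* is a migration between two open slots. At each end of its open interval, an instance pays $d(h,h')$, either as an instance cost or for migration. Hence every valid trajectory costs exactly

$$d(h,h')\,(2+\text{number of flips}). \tag{6}$$

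In the reference, group $j$ stays at $h'$ while open if $j+\theta$ is odd, and stays at $h$ otherwise. Let $X(t)$ be the total size of the register's instances at $h'$ in slot $t$. During period $j$, its reference value is

$$X_j^*=n\big(\ell-\lfloor j/2\rfloor\big)+\theta n\,\mathbf 1[j\text{ is even}]. \tag{7}$$

**Lemma 4.** Consider a pair of valid placements. In each of them, choose any slot $t_j$ in each period $j$, let $f$ be the number of flips in the register, and set

$$\Phi_\theta=\frac fq+\sum_{j=1}^{2\ell}|X(t_j)-X_j^*|.$$

Then $\Phi_0+\Phi_1\ge\ell n$.

*Proof.* Let $A_j$ be the total size of group $j$ at $h'$ in the commit slot. It is the same in both placements. Fix $\theta$, and set $X(t_{2\ell+1})=X^*_{2\ell+1}=0$.

Without flips, $X(t_j)-X(t_{j+1})$ would equal $A_j$. It differs from $A_j$ by at most $1/q$ for each flip of group $j$ up to slot $t_j$, and for each flip of a later group between $t_j$ and $t_{j+1}$. Each flip is counted for at most two values of $j$. By the triangle inequality,

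$$\sum_{j=1}^{2\ell}\big|A_j-(X_j^*-X_{j+1}^*)\big|\le\frac{2f}q+2\sum_{j=1}^{2\ell}|X(t_j)-X_j^*|=2\Phi_\theta.$$

By (7), $X_j^*-X_{j+1}^*$ equals $n$ if $j+\theta$ is odd and equals zero otherwise. Adding the inequalities for the two values of $\theta$ gives

$$2(\Phi_0+\Phi_1)\ge\sum_{j=1}^{2\ell}\big(|A_j|+|A_j-n|\big)\ge2\ell n.\qquad∎$$

## Appendix B: Proof of Proposition 3

Choose clouds $h,h'$ at distance $\Delta$. All other clouds are forbidden and have zero load cost.

**Lemma 5.** Let $L,n,q\ge1$ and $Z\ge0$ be integers, and let $u$ be a twice differentiable load cost with $u''\ge\gamma$ on $[Z,\infty)$. Suppose that

$$n\le BL,\qquad q\le\frac{\gamma n}{4\Delta},\qquad Z+4Lnq\le M. \tag{8}$$

Then inputs with sizes in $\{1,1/q\}$, load cost $u$ at $h$, and a linear load cost at $h'$ force regret at least $\Delta qn/28$.

*Proof.* The test stage has $2L$ slots. Use one register $(h,h',L,q)$, whose group $j$ closes in the $j$th test slot $t_j$. The remaining instances have unit size, and each is restricted to a single cloud in every slot:

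- There are $Z$ permanent instances that are always at $h$.
- There are $Ln$ further permanent instances. All of them are at $h$ in the commit slot and the waiting stage. In slot $t_j$, the first $n(L-\lfloor j/2\rfloor)$ of them are at $h$. They are at $h'$ in all other cases.
- Running probes are at $h$ in the even test slots and at $h'$ otherwise.

At most $Z+2Lnq+Ln+n\le M$ instances run at once.

Let $Y=Z+2Ln$. The reference has load $Y$ at $h$ in every slot. By (7), a valid placement has load $Y-v_j$ at $h$ in slot $t_j$, where $v_j=X(t_j)-X_j^*$.

Give $h'$ the load cost $u'(Y)\,y$. The total load in a slot does not depend on the placement. Thus, if a valid placement has load $y\ge Z$ at $h$, its load costs exceed those of the reference by

$$u(y)-u(Y)-u'(Y)(y-Y)\ge\gamma(y-Y)^2/2.$$

By (6) and the inequality $\gamma v^2/2\ge\Delta q|v|-\Delta^2q^2/(2\gamma)$, its excess is at least

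$$\Delta f+\frac\gamma2\sum_{j=1}^{2L}v_j^2\ \ge\ \Delta q\,\Phi_\theta-\frac{L\Delta^2q^2}{\gamma}\ \ge\ \Delta q\Big(\Phi_\theta-\frac{Ln}4\Big),$$

where the last step uses (8). By Lemma 4, the excesses of a valid pair sum to at least $\Delta qLn/2$. Apply Lemma 3 with $G=\Delta qLn/4$. ∎

*Proof of Proposition 3.* We choose parameters that satisfy (8) and apply Lemma 5.

(a) Take $u(y)=y+2\Delta y^2$, $\gamma=4\Delta$, $Z=0$, $q=1$, $L=\lfloor\sqrt{M/(4B)}\rfloor$, and $n=BL$. Since $M\ge4B$, we have $L\ge\sqrt{M/B}/4$. The regret is therefore at least $\Delta\sqrt{BM}/112$.

(b) Take $u(y)=y+\gamma y^2/2$, $Z=0$, and

$$L=\big\lfloor(\Delta M/(\gamma B^2))^{1/3}\big\rfloor,\qquad n=BL,\qquad q=\lfloor\gamma n/(4\Delta)\rfloor.$$

Then $4Lnq\le\gamma B^2L^3/\Delta\le M$. Both $L$ and $q$ tend to infinity with $M$. The regret is at least $(1-o(1))\gamma B^2L^2/112$, which is the claimed bound.

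(c) Take $u(y)=y+y^\rho$ and $Z=\lfloor M/2\rfloor$. For $M\ge2$, we have $u''\ge6Z\ge2M$ on $[Z,\infty)$, so we may set $\gamma=2M$. Take $n=L=\lceil\sqrt\Delta\,\rceil$ and $q=\lfloor M/(8L^2)\rfloor$. Then $q\le M/(8\Delta)\le\gamma n/(4\Delta)$ and $Z+4Lnq\le M$. The regret is at least $(1-o(1))\Delta M/(224L)$. ∎

## Appendix C: Proof of Proposition 4

The hypothesis implies $M\ge4B$, because $H<K\Delta$. If $H<16\Delta$, the claim follows from Proposition 3(a). We assume from now on that $H\ge16\Delta$, so that $K\ge17$.

**Step 1: Choice of clouds.** Let $z_1,z_2$ be clouds at distance $\Delta$, and take a simple path of length $H$. Delete its edges that touch $z_1$ or $z_2$, which have total length at most $4\Delta\le H/4$. Also delete its edges shorter than $H/(4K)$, which have total length at most $H/4$.

The remaining edges split into two matchings, one of which has length at least $H/4$. That matching has at most $K/2$ edges. Keep its $\lfloor K/4\rfloor$ longest edges, or all of them if there are fewer. We obtain $J\le K/4$ disjoint pairs $\{\alpha_e,\beta_e\}$ whose lengths $r_e$ satisfy

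$$r_e\ge\frac H{4K},\qquad\frac H{16}\le\sum_{e=1}^Jr_e\le H. \tag{9}$$

At least $K-2-2J\ge J$ clouds remain outside these pairs and $\{z_1,z_2\}$. Choose distinct clouds $h_1,\dots,h_J$ among them. Name the ends of each pair so that $d(\alpha_e,h_e)\ge d(\beta_e,h_e)$. By the triangle inequality, we can choose $h'_e\in\{z_1,z_2\}$ with $d(h_e,h'_e)\ge\Delta/2$.

**Step 2: Parameters and instances.** Set

$$L=\Big\lfloor\sqrt{\tfrac{\Delta M}{2BH}}\Big\rfloor,\qquad n=BL,\qquad\mu_e=\Big\lceil\frac\Delta{r_e}\Big\rceil,\qquad\ell_e=\Big\lfloor\frac L{2\mu_e}\Big\rfloor.$$

The hypothesis gives $L\ge16K\Delta/H$, and (9) gives $\mu_e\le2\Delta/r_e\le8K\Delta/H$. Thus $\ell_e\ge1$ and

$$\frac{Lr_e}{8\Delta}\le\ell_e\le\frac{Lr_e}{2\Delta}. \tag{10}$$

The test stage consists of $L$ *rounds* of three slots each. For each $e$, use a register $(h_e,h'_e,\ell_e,1)$ whose group $j$ closes in the last slot of round $j\mu_e$. Each period of this register then consists of $\mu_e$ rounds.

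The probes are always restricted to $\alpha_1$. To each of the $2J$ links of the chain

$$\alpha_1,\ \beta_1,\ \alpha_2,\ \beta_2,\ \dots,\ \alpha_J,\ \beta_J,\ z_1,$$

assign $n$ permanent unit-size instances, called *relays*. Except as stated in Steps 3 and 4, each relay is restricted to the first cloud of its link, and no loads are prescribed.

By (9) and (10), the registers contain at most $nLH/\Delta\le M/2$ instances. The relays and probes number at most

$$Kn\le\sqrt{M\cdot BK^2\Delta/(2H)}\le M/64.$$

Hence Assumption 1 holds.

**Step 3: The first slot of a round.** In this slot, each relay may use either end of its link. We prescribe load $n$ at every $\alpha_e$ and every $\beta_e$.

Cloud $\alpha_1$ holds $\theta n$ probes, so exactly $\theta n$ relays of the first link must be at its second end. By induction along the chain, the same holds for every link. Thus, in every valid placement, all relays are at the second end if $\theta=1$ and at the first end if $\theta=0$.

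**Step 4: The second slot of a round.** Fix $e$, and consider a round in period $j$ of register $e$. In its second slot, we prescribe load $n(\ell_e+\lfloor j/2\rfloor)$ at $h_e$. If $j$ is even, the relays of link $(\alpha_e,\beta_e)$ may use either $\alpha_e$ or $h_e$ in this slot.

For even $j$, we now set the instance costs of these relays. Describe a relay's trajectory by two bits: $s_1=1$ if it is at $\beta_e$ in the first slot, and $s_2=1$ if it is at $h_e$ in the second. It is at $\alpha_e$ before the round and in the third slot. Its migration cost is therefore as follows.

| $(s_1,s_2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Cost | $0$ | $2r_e$ | $2d(\alpha_e,h_e)$ | $r_e+d(\beta_e,h_e)+d(\alpha_e,h_e)$ |

Define

$$I_e=\frac{r_e+d(\alpha_e,h_e)-d(\beta_e,h_e)}2,\qquad g_1=2r_e-I_e,\qquad g_2=2d(\alpha_e,h_e)-I_e.$$

The naming in Step 1 gives $I_e\ge r_e/2$, and the triangle inequality gives $g_1,g_2\ge0$. The entries of the table equal $g_1s_1+g_2s_2+I_e\mathbf 1[s_1\ne s_2]$.

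Charge the relay $g_1$ for being at $\alpha_e$ in the first slot and $g_2$ for being at $\alpha_e$ in the second. Its total cost in the round becomes

$$g_1+g_2+I_e\,\mathbf 1[s_1\ne s_2]. \tag{11}$$

By Step 3, a valid placement has $s_1=\theta$. Call a relay *stray* in this round if $s_2\ne\theta$. No relay is stray in an odd period. The reference places the registers as in Appendix A.2 and has no stray relays.

If $w$ relays are at $h_e$ in the second slot $t$, the load of $h_e$ is $2\ell_en-X(t)+w$. By (7), the prescription is equivalent to

$$X(t)-X_j^*=w-\theta n\,\mathbf 1[j\text{ is even}].$$

Hence the reference is valid. Moreover, in every valid placement, $|X(t)-X_j^*|$ equals the number of stray relays of link $(\alpha_e,\beta_e)$ in that round.

**Step 5: The excess.** For a given $\theta$, all valid placements have the same load costs. By (6) and (11), the excess consists of $d(h_e,h'_e)\ge\Delta/2$ for each flip in register $e$, and $I_e\ge r_e/2$ for each stray relay in each round.

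In period $j$ of register $e$, let $t_j$ be the second slot of a round with the fewest stray relays. The stray relays of that period cost at least

$$\mu_e\,\frac{r_e}2\,|X(t_j)-X_j^*|\ \ge\ \frac\Delta2\,|X(t_j)-X_j^*|.$$

The excess is thus at least $\Delta/2$ times the sum of $\Phi_\theta$ over all registers. By Lemma 4, (9), and (10), the excesses of a valid pair sum to at least

$$\frac\Delta2\,n\sum_e\ell_e\ \ge\ \frac{nLH}{256}.$$

Apply Lemma 3 with $G=nLH/512$. Since $L\ge\frac12\sqrt{\Delta M/(2BH)}$, we conclude that

$$R_{\rm unit}\ \ge\ \frac{BLH}{3584}\ \ge\ \frac{\sqrt{BM\Delta H}}{7168\sqrt2}\ \ge\ 2^{-14}\sqrt{BM\Delta H}.\qquad∎$$
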